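\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\eq}{\operatorname{eq}}
\newcommand{\pa}{\operatorname{pa}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Two additional variables, but not one, can make a tree of\\
binary constraints hard for every strict local search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strict local search follows an ascent in the fitness landscape of a Boolean valued constraint satisfaction problem (VCSP).
When the constraints form a tree, every ascent has at most quadratic length.
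One additional variable is known to be enough to create an exponential ascent, but short ascents survive in the known example.
How many additional variables does it take to destroy \emph{all} of the short ascents?
For binary constraints, we show that the answer is exactly two.
(1)~A forest with one additional variable has a polynomial ascent from every assignment, and this ascent can be found in polynomial time.
(2)~A tree with two additional variables can have an assignment from which every ascent has length $2^{\Omega(n)}$.
(3)~On such instances it is PSPACE-hard to find any peak that is reachable from a given assignment, although a global peak is easy to find.
(4)~Fixing a single variable splits the landscape in (2) into two halves in which every ascent is polynomial.
Thus the failure of every strict local search does not require the recursive structure of earlier constructions.
We also find the same threshold for the longest ascent: (5)~it can be exponential already for binary constraints of vertex cover number two.
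\end{abstract}

\section{Introduction}

Consider a \emph{fitness function} $f:\{0,1\}^V\to\mathbb{Z}$ on a set $V$ of $n$ Boolean variables.
The \emph{gain} of a variable at an assignment is the change in $f$ caused by flipping that variable, and the flip is \emph{improving} if the gain is positive.
An assignment with no improving flip is a \emph{local peak}.
An \emph{ascent} is a sequence of improving flips that ends at a local peak, and a \emph{strict local search} is any algorithm that follows an ascent.
The function $f$, viewed together with these single-variable moves, is a \emph{fitness landscape}.

The lengths of ascents tell us two different things about a landscape.
A long ascent shows that a careless choice of flips can be slow.
An assignment from which even the \emph{shortest} ascent is long shows that no choice of flips can be fast, however much computation goes into it.
Cohen, Jeavons, Kaznatcheev, van Marle and Vazquez Alferez~\cite{star} asked whether landscapes with exponential ascents have to be assembled from pieces that are already complicated.
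For the first kind of failure they showed that the answer is no: one additional variable can join two simple landscapes into one that has an exponential ascent.
Here we answer the question for the second kind of failure.

\subsection{Valued constraint graphs and additional variables}

A \emph{binary Boolean VCSP-instance} represents a fitness function as a quadratic polynomial
\[
f(x)=\sum_{u\in V} w(\{u\})\,x_u+\sum_{\{u,v\}\in E} w(\{u,v\})\,x_ux_v
\]
with integer weights, which are non-zero on $E$.
Its \emph{constraint graph} is $(V,E)$.
Up to an additive constant, any sum of integer-valued functions of at most two variables has this form~\cite{repCP}.
Fixing the values of some variables gives an \emph{induced subproblem} on the others.
The \emph{field} of a variable is its unary weight in the subproblem where everything else is fixed.
So its gain equals its field when it has value $0$, and minus its field when it has value $1$.

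An instance is a \emph{forest with $k$ additional variables} if deleting some $k$ variables from its constraint graph leaves a forest.
The least such $k$ is the \emph{feedback vertex number}.
The additional variables may share constraints with each other and with any part of the forest.
Such an instance has treewidth at most $k+1$, and a global peak can be found by solving $2^k$ problems on forests.
If we instead ask that no edge remains after the deletion, we get the \emph{vertex cover number}.

\subsection{Prior results on long ascents and reachable peaks}

Kaznatcheev, Cohen and Jeavons~\cite{repCP} proved that every ascent on a tree has length at most $\binom{n+1}{2}$.
Cohen et al.~\cite{star} added that some ascent on a tree flips each variable at most once.
Their windmill, which is a matching with one additional variable, has an exponential ascent.
But it has treedepth three, and they proved that shortest ascents are linear at that treedepth.
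They also obtained an exponential ascent at logarithmic vertex cover number, using constraints of logarithmic arity, and left constant vertex cover number open.
Shortest ascents~\cite{star}, steepest ascents and random ascents~\cite{vc} are all short when the vertex cover number is constant.

Sparse instances with exponential shortest ascents have been built as chains of doubling gadgets.
The Max-Cut chains of Monien and Tscheuschner~\cite{MT} and of Michel and Scott~\cite{MS} have treewidth four.
Kaznatcheev and Volgering~\cite{KV} reached pathwidth three by using ternary constraints, and conjectured that treewidth two always allows a polynomial ascent.
All of these chains have linearly many disjoint cycles, so they are $\Theta(n)$ variables away from a forest.
Over a domain of five values, Heimann, Hoang and Hougardy~\cite{HHH} showed that even a path can have an exponential shortest ascent.
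We consider only Boolean variables.

One might hope to jump to the end of a long ascent without following it.
Sch\"affer and Yannakakis~\cite{SY} showed that finding a peak reachable from a given assignment is PSPACE-hard for Max-Cut, and this remains true at degree four~\cite{MT}.
We are not aware of an earlier result of this kind for Boolean VCSPs of bounded treewidth.
The usual route, through tight PLS-reductions, is closed there unless every problem in PLS can be solved in polynomial time.

\subsection{Contributions}

We determine how many additional variables are needed for each kind of failure.
All of the statements below are about binary Boolean VCSPs.
On the positive side:
\begin{description}
\item[Theorem~\ref{thm:one}:] A forest with one additional variable has an ascent of length $O(n^{6.17})$ from every assignment, which can be computed in polynomial time.
\end{description}
On the negative side, a tree with two additional variables can force every ascent to carry out a space-bounded computation (Theorem~\ref{thm:sim}). This gives:
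\begin{description}
\item[Theorem~\ref{thm:two}:] Trees with two additional variables whose shortest ascent has length $2^{\Omega(n)}$;
\item[Proposition~\ref{prop:halves}:] A single variable that splits each of these landscapes into two halves with only polynomial ascents;
\item[Theorem~\ref{thm:pspace}:] PSPACE-hardness of finding a reachable peak at feedback vertex number two, and hence at treewidth three.
\end{description}
We begin with a much simpler illustration of what a second variable can do: an exponential longest ascent at vertex cover number two (Theorem~\ref{thm:vc}).
Table~\ref{tab:summary} collects the resulting picture.

\begin{table}[htb]
\centering
\begin{tabular}{l||c|c|c}
Constraint graph & Longest ascent & Shortest ascent & Finding a reachable peak\\ \hline
vertex cover number $1$ & $\Theta(n^2)$ & $\le n$ & polynomial time\\
vertex cover number $2$ & $\mathbf{2^{\Theta(n)}}$ & $O(n)$ & polynomial time\\ \hline
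forest & $\Theta(n^2)$ & $\le n$ & polynomial time\\
forest $+$ one variable & $2^{\Theta(n)}$ & $\mathbf{n^{O(1)}}$ & \textbf{polynomial time}\\
forest $+$ two variables & $2^{\Theta(n)}$ & $\mathbf{2^{\Theta(n)}}$ & \textbf{PSPACE-hard}
\end{tabular}
\caption{Worst-case behaviour of binary Boolean VCSPs on $n$ variables. Bold entries are proved here. The others follow from~\cite{repCP,star}.}
\label{tab:summary}
\end{table}

\section{Longest ascent: stars with two centres}

In the windmill of~\cite{star}, each gadget cancels most of the weight on the centre twice, and each time the smaller gadgets run through their whole ascent.
With two centre variables, the same recursion works without any constraints between the other variables.

\begin{example}\label{ex:vc}
\textbf{(Complete bipartite VCSP)}
The instance $\mathcal{B}_m$ has centre variables $a$ and $b$, each of unary weight $7^m$.
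For each $k\in\{1,\dots,m\}$ it has four leaves, whose weights are $7^{k-1}$ times the following:
\[
\begin{array}{c|rrrr}
\text{leaf } v & (1,k) & (2,k) & (3,k) & (4,k)\\ \hline
w(\{v\}) & 1 & 1 & 9 & 1\\
w(\{v,a\}) & 2 & -8 & -2 & -4\\
w(\{v,b\}) & -4 & -2 & -8 & 2
\end{array}
\]
The constraint graph is $K_{2,4m}$, and $\{a,b\}$ is a vertex cover.
\end{example}

\begin{theorem}\label{thm:vc}
The landscape of $\mathcal{B}_m$ has an ascent of length $12\cdot 2^m-10$.
\end{theorem}

\begin{proof}
We construct an ascent from the all-zero assignment to the assignment in which only $a$ and $b$ are $1$.
The latter is a peak, because the centres have positive fields there and all leaves have negative fields.
For $m=0$, flip $a$ and then $b$.
For $m\ge1$, use the sequence below, reading the left half first.
It lists the four leaves with $k=m$, and the fields of $a$ and $b$ in units of $7^{m-1}$. All other leaves are $0$ in every row.
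\[
\begin{array}{c|c|c|c||c|c|c|c}
\text{step} & ab & \text{leaves} & \text{fields} & \text{step} & ab & \text{leaves} & \text{fields}\\ \hline
\text{start} & 00 & 0000 & (7,7) & 6 & 01 & 0010 & (5,-1)\\
1 & 00 & 1000 & (9,3) & 7 & 00 & 0010 & (5,-1)\\
2 & 00 & 1100 & (1,1) & 8 & 00 & 0011 & (1,1)\\
\text{recurse} & 11 & 1100 & (1,1) & \text{recurse} & 11 & 0011 & (1,1)\\
3 & 11 & 0100 & (-1,5) & 9 & 11 & 0001 & (3,9)\\
4 & 01 & 0100 & (-1,5) & 10 & 11 & 0000 & (7,7)\\
5 & 01 & 0000 & (7,7) & & & &
\end{array}
\]
Each numbered step is a single flip of gain $7^{m-1}$.
After steps 2 and 8, the subproblem induced on the centres and the remaining leaves is $\mathcal{B}_{m-1}$, so its ascent can be inserted.
The lengths satisfy $T_0=2$ and $T_m=2T_{m-1}+10$, which gives the claim.
\end{proof}

\section{Shortest ascent: forests with one additional variable}
\label{sec:one}

The windmill shows that the flips on a forest with one additional variable must be chosen with care.
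We now show that a good choice always exists.
Let $\gamma=\log_2 9<3.17$.

\begin{theorem}\label{thm:one}
Let $\C$ be a binary Boolean VCSP on $n$ variables with feedback vertex number at most one.
From every assignment there is an ascent of length $O(n^{\gamma+3})$, and such an ascent can be computed in polynomial time.
\end{theorem}

Let $c$ be a variable whose deletion leaves a forest.
The algorithm alternates between bringing the forest to a particular peak and flipping $c$.
To analyse it, we let $c$ alternate forever, whether or not its flips are improving, and show that the forest soon repeats an assignment.

Root each tree of the forest.
Write $\pa(z)$ for the parent of $z$, and $J_z$ for the weight of the edge between them.
Give each root a dummy parent that is fixed at $0$, with $J_z=0$.
Exchanging the two values of a variable negates the weights of its edges.
By doing this where needed, from the roots downwards, we may assume that every $J_z\ge0$.

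In \emph{phase} $t=1,2,\dots$, the variable $c$ has its initial value if $t$ is odd and the other value if $t$ is even.
Let $h_z^t$ be the unary weight of $z$ in the subproblem induced on the forest in phase $t$, so that $h_z^{t+2}=h_z^t$.
For $\alpha\in\{0,1\}$, let $\langle H\rangle_\alpha$ be $1$ if $H>0$, be $0$ if $H<0$, and be $\alpha$ if $H=0$.
This is non-decreasing in both $H$ and $\alpha$.
Starting from the initial assignment $x^0$ of the forest, define
\begin{equation}\label{eq:sweep}
r_z^t(\beta)=\Big\langle h_z^t+J_z\beta+\sum_{y:\,\pa(y)=z}J_y\,r_y^t(x_z^{t-1})\Big\rangle_{x_z^{t-1}},
\qquad
x_z^t=r_z^t\big(x^t_{\pa(z)}\big).
\end{equation}
The non-decreasing functions $r_z^t:\{0,1\}\to\{0,1\}$ are computed from the leaves upwards, and then $x^t$ is computed from the roots downwards.
The next lemma is an explicit form of the result of~\cite{star} on shortest ascents in trees.

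\begin{lemma}\label{lem:sweep}
In the subproblem of phase $t$, there is an ascent from $x^{t-1}$ to $x^t$ that flips each variable at most once.
\end{lemma}

\begin{proof}
Call $r_y^t(x^{t-1}_{\pa(y)})$ the \emph{offer} of $y$.
For each edge whose two ends both change, require the child to flip first if its offer is its new value, and require the parent to flip first otherwise.
A forest has no cycles, so some order of the flips meets all of these requirements.

Consider the moment at which $z$ flips, say from $0$ to $1$; the other direction is symmetric.
A child that changes in this phase currently has the value of its offer.
A child $y$ that does not change has value $r_y^t(1)$, which is at least its offer $r_y^t(0)$.
The current value $\beta$ of the parent satisfies $r_z^t(\beta)=1$: either $\beta=x^t_{\pa(z)}$, or $z$ is flipping before its parent and its offer is $1$.
Since $x_z^{t-1}=0$, the bracketed quantity in~\eqref{eq:sweep} is positive.
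The field of $z$ is at least this quantity, so the flip is improving.

At $x^t$, compare the field of $z$ with the bracketed quantity for $\beta=x^t_{\pa(z)}$.
They are equal if $z$ did not change. The field is at least as large if $z$ went up, and at most as large if $z$ went down.
In each case $z$ has no improving flip.
\end{proof}

Changes in a parent affect its children, which in turn affect the parent.
To untangle this feedback, we summarize each subtree by a function of the value of its parent.
For $\alpha,\beta\in\{0,1\}$, define from the leaves upwards
\begin{align}
g_z^t(\alpha,\beta)&=\Big\langle h_z^t+J_z\beta+\sum_{y:\,\pa(y)=z}J_y\,\varphi_y^t(\alpha)\Big\rangle_\alpha, \label{eq:g}\\
\varphi_z^t(\beta)&=g_z^t\big(g_z^{t-1}(x_z^{t-2},\beta),\beta\big)\quad\text{for } t\ge2, \label{eq:phi}
\end{align}
with $\varphi_z^1(\beta)=g_z^1(x_z^0,\beta)$.
All of these functions are non-decreasing in each argument.

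We have $r_z^t(\beta)=g_z^t(x_z^{t-1},\beta)$, and the offer of $z$ in phase $t$ is $\varphi_z^t(x^{t-1}_{\pa(z)})$.
Both statements follow by induction from the leaves.
The second statement for the children of $z$ gives the first statement for $z$, and hence
\begin{equation}\label{eq:update}
x_z^t=g_z^t\big(x_z^{t-1},x^t_{\pa(z)}\big).
\end{equation}
Substituting~\eqref{eq:update} for phase $t-1$ into~\eqref{eq:phi} then gives the second statement for $z$ (for $t=1$ it is immediate).

There are only three possibilities for $\varphi_z^t$, and they are ordered pointwise: constant $0$, the identity, and constant $1$.
For $t\ge4$, say that $z$ has a \emph{positive event} at time $t$ if $\varphi_z^t>\varphi_z^{t-2}$, and a \emph{negative event} if $\varphi_z^t<\varphi_z^{t-2}$.
We will count the changes of sign among these events, in the spirit of the sign-counting arguments for cooperative tridiagonal systems~\cite{Smillie}.
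The key fact is that a change of sign always has a cause in the subtree, whatever the parent does.

\begin{lemma}\label{lem:sign}
If $z$ has events of opposite signs at times $s<t$, then some child of $z$ has an event in $[s,t]$ with the same sign as the event at $t$.
\end{lemma}

\begin{proof}
By the symmetry between $0$ and $1$, let the event at $s$ be negative and the event at $t$ positive.
Drop the subscript $z$, and suppose that no child has a positive event in $[s,t]$.
Then~\eqref{eq:g} gives
\begin{equation}\label{eq:decr}
g^\tau\le g^{\tau-2}\qquad\text{for } s\le\tau\le t.
\end{equation}
Choose $\beta$ with $\varphi^{t-2}(\beta)=0$ and $\varphi^t(\beta)=1$, and put $G^\tau(\alpha)=g^\tau(g^{\tau-1}(\alpha,\beta),\beta)$.
Then $G^{t-2}(x^{t-4})=0$ and $G^t(x^{t-2})=1$, while $G^t\le G^{t-2}$ by~\eqref{eq:decr}.
This forces $x^{t-4}=0$ and $x^{t-2}=1$, and forces both $G^{t-2}$ and $G^t$ to be the identity.
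Hence $g^\tau(\cdot,\beta)$ is the identity for $t-3\le\tau\le t$.

Now $z$ goes from $0$ to $1$ in some phase $t_0\in\{t-3,t-2\}$, although $g^{t_0}(0,\beta)=0$.
By~\eqref{eq:update} and monotonicity, $\beta=0$ and $g^{t_0}(0,1)=1$.
Using~\eqref{eq:decr} to go backwards in time, we get
\begin{enumerate}[(i)]
\item $g^\tau(1,0)=g^\tau(1,1)=1$ for all $\tau\in[s-2,t]$;
\item $g^\tau(0,1)=1$ for all $\tau\in[s-2,t_0]$ that have the parity of $t_0$.
\end{enumerate}

Next choose $\beta'$ with $\varphi^{s-2}(\beta')=1$ and $\varphi^s(\beta')=0$.
By (i), the second equation requires $x^{s-2}=0$ and $g^{s-1}(0,\beta')=g^s(0,\beta')=0$.
Equations~\eqref{eq:phi} and~\eqref{eq:update} give $\varphi^{s-2}(0)\le x^{s-2}=0$, so $\beta'=1$.
Finally, $t_0\ge t-3\ge s-2$ and $x^{t_0}=1$, so $t_0\ge s-1$.
Thus (ii) applies to one of $s-1$ and $s$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
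If the subtree rooted at $z$ has $n_z$ variables, then $z$ has at most $4n_z^\gamma$ events.
\end{lemma}

\begin{proof}
Let $S(z)$ be the number of maximal blocks of consecutive events of $z$ that have the same sign.
A block has at most two events at odd times and two at even times, because $\varphi_z^t$ has three possible values.
So $z$ has at most $4S(z)$ events, and it is enough to prove $S(z)\le n_z^\gamma$.
For a leaf, Lemma~\ref{lem:sign} gives $S(z)\le1$.

Otherwise, take events of $z$ with alternating signs at times $t_1<\dots<t_k$.
Lemma~\ref{lem:sign} gives an event of a child in each interval $[t_{i-1},t_i]$.
These $k-1$ events are in chronological order and alternate in sign.
They are distinct, since those of equal sign lie in disjoint intervals.
Let $y^*$ be a child with the largest subtree, and delete the events of all other children from this sequence.
Each deletion lowers the number of blocks by at most two, so
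\[
S(z)\le 1+S(y^*)+8\sum_{y\ne y^*:\,\pa(y)=z}S(y).
\]
For $A\ge B\ge0$ we have $(A+B)^\gamma-A^\gamma\ge(2B)^\gamma-B^\gamma=8B^\gamma$.
Adding the smaller subtrees one at a time, the inductive hypothesis gives $S(z)\le1+(n_z-1)^\gamma\le n_z^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Find $c$ by trying every variable.
In phase $t$, follow the ascent of Lemma~\ref{lem:sweep}.
Then flip $c$ if that is improving, and otherwise stop at what is now a local peak of $\C$.
Each phase takes polynomial time and at most $n$ flips.

By Lemma~\ref{lem:count} there are at most $4n^{\gamma+1}$ events in total.
So among the first $O(n^{\gamma+2})$ phases there is an interval $[t_1,t_1+n]$, with $t_1\ge4$, that contains no event.
Throughout this interval, $g_z^t=g_z^{t-2}$ for every $z$.

We claim that a variable $z$ at depth $d$ satisfies $x_z^t=x_z^{t-2}$ for $t_1+d\le t\le t_1+n$.
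This holds for the dummy parents, at depth $0$.
Suppose that it holds for $\pa(z)$, and take $t$ in the stated range.
By~\eqref{eq:update}, the same non-decreasing map takes $x_z^{t-4}$ to $x_z^{t-2}$ and takes $x_z^{t-2}$ to $x_z^t$.
Every non-decreasing map on $\{0,1\}$ is idempotent, so the claim follows.

Hence phases $t_1+n-2$ and $t_1+n$ would end at the same assignment, including the value of $c$.
An ascent never repeats an assignment, so the algorithm stops before then.
\end{proof}

\section{Shortest ascent: trees with two additional variables}
\label{sec:two}

With two additional variables, we can force every ascent to run a computation.
Fitness must keep increasing while this happens, so we simulate computations that keep count of their own steps.

\begin{definition}\label{def:machine}
Fix $r\ge1$.
A \emph{counting machine} has $m$ \emph{sites} $1,\dots,m$, each holding $r$ bits. It is given by:
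\begin{itemize}
\item a map $F$ on states $\xi\in(\{0,1\}^r)^m$ whose output at site $i$ depends only on sites $i-1$, $i$ and $i+1$;
\item an integer \emph{coefficient} $\lambda\ge0$ for each bit, with $\nu(\xi)$ denoting the sum of the coefficients of the bits that are $1$ in $\xi$;
\item a state $\xi^1$, which determines $\xi^{\rho+1}=F(\xi^\rho)$ for $\rho\ge1$.
\end{itemize}
We require that, for some $R\ge1$, we have $\nu(\xi^\rho)=\rho$ for $1\le\rho\le R$ and $\nu(\xi^{R+1})\le R$.
\end{definition}

\begin{theorem}\label{thm:sim}
For fixed $r$, a counting machine can be converted in polynomial time into a binary Boolean VCSP on $O(m)$ variables, with an initial assignment, such that:
\begin{enumerate}[(a)]
\item deleting two variables $a$ and $b$ leaves a tree of bounded degree;
\item every ascent from the initial assignment flips $a$ exactly $R-1$ times;
\item all of these ascents end at the same peak, and $\xi^{R+1}$ is written on $rm$ of its variables.
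\end{enumerate}
\end{theorem}

The variable $a$ will flip once per step of the machine, and $b$ will flip a constant number of times in between.
These two variables drive many short paths, called timers, which open and close routes through the tree on a fixed schedule.
Because the routes take turns, a tree can do the work of a circuit with many cycles.
The variable $b$ cannot flip until every timer has advanced, and $a$ cannot flip until the new value of $\nu$ has been added to its gain.

Several ingredients are borrowed.
Timer cells are Muller C-elements~\cite{MB}, and detecting completion by computing each bit together with its complement is standard in asynchronous circuit design.
Two copies of a circuit that take turns to outbid each other go back to Krentel~\cite{Krentel} and to Sch\"affer and Yannakakis~\cite{SY}.
R\'ios Wilson and Theyssier~\cite{RT} studied how an externally imposed schedule adds power to symmetric networks.
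Here the schedule has to be enforced by the fitness function itself, and all cycles have to pass through two variables.

We first put $F$ into a convenient form.
The \emph{encoding} of a state lists each of its bits together with its negation.

\begin{lemma}\label{lem:layout}
There is a constant $L=L(r)$ and a circuit with $O(m)$ gates that maps the encoding of $\xi$ to the encoding of $F(\xi)$, with the following properties.
Each gate has a site and a \emph{level} in $\{1,\dots,L\}$, and inputs and outputs are at the sites of their bits.
\begin{enumerate}[(i)]
\item A gate either copies one input from its own or an adjacent site, or it computes a copy, AND or OR of one or two distinct gates of lower level at its own site.
\item Distinct gates of the same level have sites that differ by at least four.
\item Each output is a separate gate, whose level is higher than that of every gate that reads an input.
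\end{enumerate}
\end{lemma}

\begin{proof}
At each site, first copy the at most $6r$ relevant inputs.
Then evaluate each of the $2r$ outputs in disjunctive normal form, obtaining constants as $x\wedge\bar x$ or $x\vee\bar x$.
Finish by copying each result to a new output gate.
Pad with unused copies so that every site has the same constant number of gates in each of these three stages.
Give the $k$th gate of site $i$ the level $4k+(i\bmod4)$.
\end{proof}

Add a \emph{dual} copy of this circuit, in which site $i$ becomes site $4m+i$ and AND is exchanged with OR.
We always give the dual the complements of the original inputs.
Each dual gate then has the complement of the value of its original, so \emph{exactly half of the gates of each level have value $1$}.
From now on, ``the circuit'' and ``the encoding'' include the dual parts.
Properties (i)--(iii) still hold.

\begin{example}\label{ex:main}
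\textbf{(Clocked tree)}
We identify variables with their values and write $[\,\cdot\,]$ for the indicator of a condition.
We also write $\eq(u,v)=[u=v]$, which is a binary constraint that adds $2u-1$ to the field of $v$.
The fitness function is the sum of the terms listed below.
Set
\[
K=6L+5,\qquad U=2K+1,\qquad \Theta=2K+5.
\]
The positive integers $s_k$, $W_k$, $J$ and $D$ are specified at the end.

\medskip\noindent\textbf{Timers.}
A \emph{timer} of \emph{side} $\sigma\in\{0,1\}$ and \emph{length} $j\le K$ is a path of new variables $u_1,v_1,\dots,u_j,v_j$.
The pair $(u_k,v_k)$ is its $k$th \emph{cell}, with \emph{trigger} $u_k$ and \emph{keeper} $v_k$.
Let $v_0$ stand for $[a=\sigma]$.
Let $\ell_k$ stand for $[b\ne\sigma]$ if $k$ is odd, and for $[b=\sigma]$ if $k$ is even.
Cell $k$ contributes
\begin{equation}\label{eq:cell}
W_k\eq(v_{k-1},u_k)+W_k\eq(u_k,v_k)+\eq(u_k,\ell_k)-(s_k+1)\eq(v_k,\ell_k).
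\end{equation}
Each timer is attached by its last cell to one further variable $z$, in one of three ways:
\begin{center}
\begin{tabular}{l|l}
Kind of timer & Extra term\\ \hline
\emph{driver} of strength $\kappa$ on $z$ & $\kappa\,v_j\,z$\\
\emph{checker} on $z$ & $-2\,u_j\,z$\\
\emph{register} with \emph{port} $z$ & $4U\,u_j\,(z+v_j-1)$
\end{tabular}
\end{center}

\medskip\noindent\textbf{Registers and wires.}
For every gate $G$ and each side $\sigma$, create a register $(G,\sigma)$ of side $\sigma$ and length $6\cdot\mathrm{level}(G)+3\sigma$, with a new variable as its port.
Create a variable $h_i$, called a \emph{hub}, for each site $i\in\{1,\dots,5m\}$.
Hubs and ports are called \emph{wires}.
Join $h_i$ to $h_{i+1}$, and join each port to the hub at the site of its gate.
Each of these edges $zz'$ contributes $2Uzz'$, and each wire $z$ contributes $-\Theta Uz$.

\medskip\noindent\textbf{Routes.}
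The \emph{sources} of register $(G,\sigma)$ are as follows.
If $G$ reads a gate $G'$, then $(G',\sigma)$ is a source.
If $G$ reads an input, then $(G',1-\sigma)$ is the source, where $G'$ is the output gate corresponding to that input.
The \emph{route} of a register is the smallest subtree of wires that contains its port and the ports of its sources.
Give each wire on the route a \emph{threshold} $\theta$.
This is $3$ for the ports of the sources and for the hub of an AND gate, and $1$ otherwise.
If the register has side $\sigma$ and length $j$, attach three timers of side $\sigma$ to each wire on its route:
\begin{itemize}
\item an \emph{opener}, which is a driver of length $j$ and strength $(\Theta-\theta)U$;
\item a \emph{closer}, which is a driver of length $j+1$ and strength $-(\Theta-\theta)U$;
\item a checker of length $j+2$.
\end{itemize}

\medskip\noindent\textbf{Accounts.}
For each side $\sigma$ and each bit with coefficient $\lambda>0$, create an \emph{account} consisting of two variables $p$ and $q$.
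Let $v$ be the last keeper of $(G,\sigma)$, where $G$ is the output gate of the original circuit that computes the new value of this bit.
Add the terms
\begin{equation}\label{eq:account}
(6v-3)\,q\;+\;p\,\Big(D\lambda\,[a\ne\sigma]-(D\lambda+6)(1-q)-1\Big).
\end{equation}
Attach a checker of length $1$ to $q$, and a driver of length $K$ and strength $2$ to $p$, both of side $\sigma$.

\medskip\noindent\textbf{The additional variables.}
Add the term $-J\eq(a,b)$.
The unary weights of $a$ and $b$ are chosen below, together with the initial assignment.

\medskip\noindent\textbf{Constants.}
For $1\le k\le K$, let $n_k$ be the number of timers of length at least $k$, minus half the number of registers of length exactly $k$.
These are integers, and the drivers of the accounts ensure that $n_k\ge2$.
Define
\begin{equation}\label{eq:constants}
\begin{gathered}
s_K=1,\qquad s_{k-1}=(2n_k-1)s_k,\qquad J=(s_0-1)/2,\\
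W_k=(K+1-k)(s_1+2\Theta U),\qquad D=n_1W_1-J+1.
\end{gathered}
\end{equation}
Since $s_0$ is odd and $s_0\ge3$, the number $J$ is a positive integer.
Also $J<n_1s_1<n_1W_1$, so $D\ge2$.
\end{example}

All of these terms are sums of unary and binary constraints.
Without $a$ and $b$, the wires form a tree, and the timers and accounts are attached to it without creating cycles.
Only a constant number of variables is attached to each hub.
This gives part (a) of Theorem~\ref{thm:sim} and the bound on the number of variables.
Next we record how each variable responds to its neighbours.

\begin{lemma}\label{lem:local}
The following hold at every assignment of Example~\ref{ex:main}.
\begin{enumerate}[(a)]
\item A keeper $v_k$ has an improving flip exactly when $v_k\ne u_k$.
If $v_{k-1}=v_k$, then the trigger $u_k$ has an improving flip exactly when $u_k\ne v_k$.
\item If $v_{k-1}\ne v_k$, then the field of $u_k$ is
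\[
\begin{cases}
2\ell_k-1-2z & \text{in the last cell of a checker on $z$,}\\
2\ell_k-1+4U(z+v_k-1) & \text{in the last cell of a register with port $z$,}\\
2\ell_k-1 & \text{otherwise.}
\end{cases}
\]
\item For a wire $z$, let $I$ be the number of adjacent wires that are $1$, increased by $2$ if $z$ is the port of a register whose last trigger is $1$.
Let $v^{\mathrm{op}}$ and $v^{\mathrm{cl}}$ denote the last keepers of the opener and closer that a route attaches to $z$.
Then $2I<\Theta$, and the field of $z$ has the sign of
\[
2I-\Theta+\sum_{\text{routes through } z}(\Theta-\theta)(v^{\mathrm{op}}-v^{\mathrm{cl}}).
\]
\item In an account of side $\sigma$, the field of $q$ is positive if $p=1$ or $v=1$, and negative otherwise.
The field of $p$ is positive if $q=1$ and, in addition, $a\ne\sigma$ or the last keeper of its driver is $1$. It is negative otherwise.
\end{enumerate}
\end{lemma}

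\begin{proof}
Apart from the terms with weights $W_k$, the terms at a trigger or keeper contribute less than $s_1+2\Theta U$ to its field in absolute value.
This number equals both $W_k-W_{k+1}$ and $W_K$, which proves (a).
In (b), the two terms of weight $W_k$ cancel.

For (c), the registers at one site have distinct lengths, so $I\le K+2$.
The field of $z$ is $U$ times the displayed odd integer, plus the contribution of the checkers.
By Lemma~\ref{lem:layout}(ii), registers of the same length have disjoint and non-adjacent routes.
So $z$ has at most $K$ checkers, and they contribute at most $2K<U$ in absolute value.

Part (d) follows from~\eqref{eq:account}, using $D\lambda\ge2$ and the fact that the checker lowers the field of $q$ by at most $2$.
\end{proof}

We can now describe the ascents.
A cell or an account \emph{holds} $\alpha$ if both of its variables equal $\alpha$.
Let $\xi^0$ be the all-zero state, so that $\nu(\xi^0)=0$.
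For $2\le\rho\le R+1$, put $\sigma=\rho\bmod2$, and call an assignment \emph{ready for round $\rho$} if:
\begin{enumerate}[(R1)]
\item $a=\sigma$, $b\ne\sigma$, and all wires are $0$.
\item Every cell of side $\sigma$ holds $0$.
Every cell of side $1-\sigma$ holds $1$, except for the last cells of registers.
Those hold complementary values for each gate and its dual, and for the output gates they hold the encoding of $\xi^{\rho-1}$.
\item The accounts of side $1-\sigma$ hold their bits of $\xi^{\rho-1}$, and those of side $\sigma$ hold their bits of $\xi^{\rho-2}$.
\item The gain of $a$ is $-1$ and the gain of $b$ is $-s_0$.
\end{enumerate}
As the initial assignment, take any assignment that satisfies (R1)--(R3) for $\rho=2$.
Then choose the unary weights of $a$ and $b$ so that (R4) holds.

\begin{lemma}\label{lem:round}
Consider any ascent from an assignment that is ready for round $\rho$.
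If $\rho\le R$, then the ascent flips $a$, and just after the first such flip it is ready for round $\rho+1$.
If $\rho=R+1$, then it never flips $a$, and it ends at a peak that does not depend on the choice of flips.
At this peak, the last cells of the output registers of side $\sigma$ hold the encoding of $\xi^{R+1}$.
\end{lemma}

\begin{proof}
Consider the ascent up to the first flip of $a$, if there is one.
The flips of $b$ divide it into \emph{ticks} $1,2,\dots$.
We have $b\ne a$ in odd ticks and $b=a$ in even ticks.
So in tick $k$, every timer of either side has $\ell_k=v_0$ and $\ell_{k+1}\ne v_0$.

Call side $\sigma$ \emph{active} and the other side \emph{passive}.
The \emph{value} of a passive register is what its last cell holds at the start.
The value of an active register is the value of its gate when the circuit is evaluated on the encoding of $\xi^{\rho-1}$.
The last cell of a register of value $0$ is \emph{idle}.
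Every other $k$th cell of a timer is \emph{due} in tick $k$.
There are exactly $n_k$ such cells, because the registers of length $k$ come from one level on one side.
By (R2), every idle cell starts by holding $0$, and every other cell starts by holding $1-v_0$.
To \emph{switch} a due cell is to flip its trigger and then its keeper to $v_0$.

We prove the following by simultaneous induction along the ascent.
\begin{enumerate}[(I1)]
\item The only flips in timers during tick $k$ are those that switch the due cells.
If $k\le K$, then $b$ flips only after all of these cells have switched. In tick $K+1$ it does not flip.
\item A wire can be $1$ only in ticks $j$, $j+1$ and $j+2$, and only if it is on the route of an active register of length $j$.
A port can be $1$ only if its register has value $1$.
\item The variable $a$ can flip only in tick $K+1$.
\end{enumerate}
The lengths of active and passive registers differ by $3$ modulo $6$.
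So (I2) implies that all wires are $0$ in ticks $j$, $j+1$ and $j+2$ whenever $j$ is the length of a passive register.

\medskip\noindent\textbf{Wires.}
By (I1), the difference $v^{\mathrm{op}}-v^{\mathrm{cl}}$ for the route of a register of length $j$ is zero outside ticks $j$ and $j+1$.
In those ticks it lies in $\{0,1\}$ for an active register, and in $\{-1,0\}$ for a passive one.
By Lemma~\ref{lem:local}(c), a wire therefore has a negative field unless it is \emph{open}, meaning that $v^{\mathrm{op}}-v^{\mathrm{cl}}=1$ for some active route.
The field of an open wire has the sign of $2I-\theta$.

Consider an active register $X$ of length $j$.
All wires are $0$ at the start of tick $j$.
During ticks $j$ and $j+1$, the wires adjacent to the route of $X$ but not on it stay $0$.
During these ticks each source of $X$ also holds its value in its last cell.
Indeed, an active source has length at most $j-6$, and a passive source has length at least $j+3$ by Lemma~\ref{lem:layout}(iii).

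The port of a source of value $0$ has $I\le1$ and $\theta=3$, so it stays $0$.
If $X$ has value $0$, then none of the hubs on its route, nor its own port, can be the first of these to rise.
Such a wire would have $I=0$, or it would be the hub of an AND gate and have $I\le1$.
This proves the statement about ports in (I2).

No wire falls in tick $j$, since an open wire stays open during that tick and its $I$ does not decrease until some wire falls.
Suppose that $X$ has value $1$ and that all of its openers have switched.
Then the ports of its sources of value $1$ can rise, then the hubs in order, and then its own port.
So some wire has an improving flip for as long as the port of $X$ is $0$.

In tick $j+2$ no wire is open.
Every wire that is $1$ can fall, and none can rise.
As we check below, the checker on a wire can switch only after that wire is $0$.
So by (I1), all wires are $0$ when tick $j+2$ ends, which completes (I2).

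\medskip\noindent\textbf{Accounts.}
We use Lemma~\ref{lem:local}(d).
A passive account that holds $1$ is stable because $a$ differs from its side.
A passive account that holds $0$ is stable because its register has value $0$.

In an active account, the register's last keeper and the driver's last keeper are both $0$ during tick $1$.
So if the account holds $1$, then $p$ can fall, after which $q$ can fall, and neither can rise in this tick.
The checker on $q$ is due in tick $1$, so the account holds $0$ when that tick ends.
Afterwards $q$ can rise exactly when the last cell of its register has switched to $1$.
Then $p$ can rise exactly when $q=1$ and the last cell of the driver has switched, which happens in tick $K$.
Neither variable can fall again.
Thus $p$ can be $1$ after tick $1$ only in ticks $K$ and $K+1$, and only if its bit of $\xi^\rho$ is $1$.

\medskip\noindent\textbf{Timers.}
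By Lemma~\ref{lem:local}(a), the only cells in which a flip could be improving during tick $k$ are the due cells, the idle cells, and the $(k+1)$th cells.
An idle trigger stays $0$, because its port is $0$ by (I2).

Consider a $(k+1)$th cell that is not idle, once the preceding cell has switched.
It holds $1-v_0=\ell_{k+1}$, and we apply Lemma~\ref{lem:local}(b).
In an active timer its trigger is $0$, and all three possible fields are negative.
In a passive timer its trigger is $1$, and the field is positive unless the cell ends a checker on a variable with $z=1$.
Such a checker has length $k+1>1$, so $z$ is a wire and $k-1$ is the length of a passive register.
Hence $z=0$ by (I2).
So no $(k+1)$th cell moves.

In a due cell we have $\ell_k=v_0$.
Its trigger can flip to $v_0$ unconditionally, apart from the following last cells.
\begin{itemize}
\item An active register needs its port to be $1$.
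\item An active checker needs its variable to be $0$.
\item A passive register needs its port to be $0$, which holds by (I2).
\end{itemize}
We saw above that the first two conditions, once met, remain true for the rest of the tick.
So the trigger never flips back, and its keeper can follow it.
We also saw that an unmet condition always leaves an improving flip in an opener, a wire or an account.
Therefore \emph{the assignment is not a peak while some due cell has not switched}.

\medskip\noindent\textbf{The variable $b$.}
Tick $1$ starts with the gain of $b$ equal to $-s_0$.
Suppose that tick $k\le K$ starts with gain $-s_{k-1}$.
The neighbours of $b$ are $a$ and the variables of the timers.
By~\eqref{eq:cell}, flipping the trigger of a due cell lowers the gain of $b$ by $2$, and flipping its keeper then raises the gain by $2s_k+2$.
When all $n_k$ due cells have switched, the gain is $2n_ks_k-s_{k-1}=s_k>0$.
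Before that it is at most $s_k-2s_k<0$.
So $b$ flips only after all due cells have switched, and tick $k+1$ starts with gain $-s_k$.
In tick $K+1$ no cell is due, and the gain stays at $-1$.
This completes (I1).
It also shows that the ascent cannot end in any of the first $K$ ticks.

\medskip\noindent\textbf{The variable $a$.}
The neighbours of $a$ are $b$, the first triggers, and the variables $p$.
Its gain starts at $-1$.
In tick $1$, each of the $n_1$ first triggers lowers the gain by $2W_1$.
Emptying the active accounts lowers it by a total of $D\nu(\xi^{\rho-2})=D(\rho-2)$.
Nothing raises it during this tick.
In later ticks, let $\mu$ be the sum of the coefficients of the active accounts with $p=1$.
By~\eqref{eq:constants}, the gain of $a$ is then
\begin{equation}\label{eq:again}
-1-2n_1W_1-D(\rho-2)+2J\,[b=a]+D\mu\;=\;1+D(\mu-\rho)-2J\,[b\ne a].
\end{equation}
We have $\mu\le\nu(\xi^\rho)\le\rho$, and $D\ge2$ and $J\ge1$.
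So this gain is positive exactly when $\mu=\rho$ and $b=a$, and in that case it equals $1$.
Now $\mu=0$ in ticks $2,\dots,K-1$, and $b\ne a$ in tick $K$ because $K$ is odd.
This proves (I3).

\medskip\noindent\textbf{The end of the round.}
In tick $K+1$, all wires are $0$ and all passive cells hold $0$.
All active cells hold $1$, except that the last cells of registers hold their values.
The only improving flips other than $a$ are those that bring the active accounts to their bits of $\xi^\rho$.

If $\rho\le R$, then $\nu(\xi^\rho)=\rho$.
By~\eqref{eq:again}, the flip of $a$ becomes improving exactly when the accounts are finished, and it is then the only improving flip.
It leaves $a$ with gain $-1$, and changes the gain of $b$ from $-1$ to $-1-2J=-s_0$.
So (R1)--(R4) hold for $\rho+1$.

If $\rho=R+1$, then $\nu(\xi^\rho)<\rho$, so $a$ cannot flip.
The ascent ends when the accounts are finished, and we have determined the value of every variable at that point.
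\end{proof}

Applying Lemma~\ref{lem:round} for $\rho=2,\dots,R+1$ proves parts (b) and (c) of Theorem~\ref{thm:sim}.
The construction takes polynomial time, and it does not need to know $R$. \qed

\medskip
It remains to give a machine that counts for a long time.

\begin{example}\label{ex:counter}
\textbf{(Carry-save counter)}
Site $i$ has a digit $d_i$ and a carry $e_i$, both with coefficient $2^{i-1}$.
One step of the machine sets
\[
d_i'=d_i\oplus e_i\quad(1\le i\le m),\qquad e_1'=1,\qquad e_{i+1}'=d_i\wedge e_i\quad(1\le i<m).
\]
In $\xi^1$, only $e_1$ is $1$.
A step increases $\nu$ by exactly one unless $d_m=e_m=1$, in which case it changes $\nu$ by $1-2^m$.
The exception must eventually occur, because $\nu$ is bounded, and it requires $\nu\ge2^m$.
So this is a counting machine with $r=2$ and $R\ge2^m$.
\end{example}

\begin{theorem}\label{thm:two}
There is a family of binary Boolean VCSPs on $n$ variables, each a bounded-degree tree with two additional variables, and each with an assignment from which every ascent has length $2^{\Omega(n)}$.
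\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sim} to Example~\ref{ex:counter}.
Then $n=O(m)$, and every ascent flips $a$ at least $2^m-1$ times.
\end{proof}

\section{Consequences for the complexity of local search}

Fixing $a$ and $b$ divides the landscape of Theorem~\ref{thm:two} into four tree-structured sublandscapes.
In each of them, every ascent is at most quadratic~\cite{repCP}.
If we are content with a larger polynomial, then two sublandscapes are enough.

\begin{proposition}\label{prop:halves}
For the instances of Theorem~\ref{thm:two}, fix $a$ to either value.
In the induced subproblem, every ascent from every assignment has length $n^{O(1)}$.
\end{proposition}

\begin{proof}
Apart from the field of $a$, the coefficients $\lambda$ appear only in the fields of the variables $p$ and $q$.
By Lemma~\ref{lem:local}(d), the signs of those fields do not depend on the sizes of the positive coefficients.
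So we can replace every positive $\lambda$ by $1$ in~\eqref{eq:account} without changing which flips are improving.
Since $K$ is constant, \eqref{eq:constants} shows that all weights of the resulting subproblem are integers of size $n^{O(1)}$.
Its fitness therefore takes only $n^{O(1)}$ values.
\end{proof}

So binary constraints on one additional variable can join two landscapes where \emph{every} strict local search is efficient into a landscape where \emph{none} is.
Theorem~\ref{thm:one} says that this cannot happen when the two halves are forests.

The same construction shows that the end of the ascent is hard to predict.
Let \textsc{Reachable Peak} be the following problem: given an instance, an assignment and a variable $z$, decide whether some ascent from the assignment ends with $z=1$.

\begin{theorem}\label{thm:pspace}
\textsc{Reachable Peak} is PSPACE-complete for binary Boolean VCSPs that are bounded-degree trees with two additional variables.
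It remains PSPACE-hard when all ascents from the given assignment end at the same peak.
In particular, finding any reachable peak is PSPACE-hard.
\end{theorem}

\begin{proof}
An ascent can be guessed one flip at a time, so the problem is in NPSPACE, which equals PSPACE.

For hardness, fix a deterministic single-tape Turing machine that decides a PSPACE-complete language using only the $N$ cells of its input.
Such a machine exists by padding.
We may assume that it halts within $2^{kN}$ steps for an integer constant $k\ge1$, that it halts on the first cell, and that its configuration then stays unchanged.
Each cell can be described by a constant number of bits, recording its symbol and also the state if the head is there.
One step of the machine is then a map of the kind allowed in Definition~\ref{def:machine}.
Choose the description so that one bit records the accepting state.

Run this map on the first $N$ of $m=kN$ sites, with all coefficients zero, alongside the counter of Example~\ref{ex:counter}.
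The result is a counting machine with constant $r$ and $R\ge2^{kN}$.
So $\xi^{R+1}$ contains the halting configuration.
By Theorem~\ref{thm:sim}, all ascents end at one peak, and one variable of this peak says whether the machine accepts.
That variable is the last keeper of an output register of side $(R+1)\bmod2$.

To avoid having to know this parity, note that the corresponding keeper of the other side is $0$ at the peak.
Let $v$ and $v'$ be these two keepers.
Multiply all weights by $8$, and add a new leaf $z$ with the term $z(2v+2v'-1)$; to keep the graph a tree, we now show how to omit one of its two edges.
The parity of $R$ in Example~\ref{ex:counter} is computable directly.
A carry is generated at site $i$ for the first time in the state with index $R_i$, where $R_1=2$ and $R_{i+1}=R_i+2^i+1$.
Indeed, after its first carry, site $i$ generates one every $2^i$ steps, and site $i+1$ generates its first carry one step after site $i$ generates its second.
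Thus $R=R_m=2^m+m-1$.
The reduction therefore knows which of $v$ and $v'$ is the relevant keeper, and it can take that keeper itself as $z$, with no change to the instance.
\end{proof}

Feedback vertex number thus separates three regimes for binary constraints.
At zero, every strict local search is efficient.
At one, some are efficient and some are not.
At two, none is efficient in the worst case, and unless $\mathrm{P}=\mathrm{PSPACE}$ no polynomial-time algorithm of any kind can find where one of them could end.
Throughout, a global peak can be found by at most four runs of dynamic programming on a forest.

Cohen et al.~\cite{star} reasoned that a starlike construction with only long ascents would need a centre of about $\log n$ variables, in order to name the gadget that should move next.
Our construction shows that a centre of two variables suffices when the rest is a tree: the timers keep track of whose turn it is, and the centre only has to wait for them.
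This does not contradict their conjecture that constant treedepth allows polynomial ascents, because the hubs form a long path.

\section{Conclusion}

We asked how far a graph of binary constraints must be from a forest before every way of climbing its landscape becomes slow.
One additional variable is not enough, because the subtrees cannot keep changing their responses to a single alternating variable.
Two are enough, because one of them can synchronize the work that the other pays for.
At that point the ascents can carry out arbitrary polynomial-space computations.

Theorem~\ref{thm:one} confirms the conjecture of Kaznatcheev and Volgering~\cite{KV} for the binary instances of treewidth two in which one variable meets every cycle.
The full conjecture remains open, as does the case of ternary constraints that join the additional variable to edges of the forest.
We also do not expect the exponent in Theorem~\ref{thm:one} to be tight.
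Finally, our tree has many branches, and it would be interesting to know whether a single path with two additional variables can already make all ascents exponential.

\end{document}
```

**Correction to the proof of Theorem `thm:pspace`.** The last paragraph of that proof introduces an extra leaf that is not needed. Replace the whole paragraph, from "To avoid having to know this parity", with the following.

```latex
It remains to compute this parity.
Let $R_i$ be the first index $\rho$ for which $d_i=e_i=1$ in $\xi^\rho$.
Then $R_1=2$, and site $i$ is in this condition again every $2^i$ steps.
Site $i+1$ first reaches it one step after site $i$ does so for the second time, so $R_{i+1}=R_i+2^i+1$.
Hence $R=R_m=2^m+m-1$, and the reduction takes the relevant keeper as $z$.
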